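# Sharp Finite-Time Convergence of Stochastic Collapsed Variational Inference for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic collapsed variational inference (SCVB0) fits latent Dirichlet allocation to very large corpora. Its convergence theorem is only asymptotic, and the finite-time bounds known for online EM have constants that grow with the corpus. We prove a finite-time theorem for SCVB0 with absolute constants, valid for all positive hyper-parameters. With $K$ topics, $D$ documents and $W$ words, the average squared Hellinger distance between the count statistics and their batch EM update over $T$ tokens is $O(\sqrt{BK(D+W)/T})$. Here $B$ measures the initialization and is $O(\log KW)$ for a simple random start. For bounded $B$ we prove a matching lower bound, over all choices of the two step-size sequences and all non-adaptive choices of the output iterate. For a version that processes one document at a time, we obtain a bound that also removes the dependence on the number of documents.

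## 1 Introduction

Latent Dirichlet allocation (LDA) [1] is often fitted to collections so large that one pass through the data is expensive. Stochastic algorithms respond by revising the topics after every few observations [9]. Foulds, Boyles, DuBois, Smyth and Welling [8] introduced a particularly simple one, SCVB0, which stores only running averages of expected counts. Its appeal is that useful topics appear early, so one would like a theory that says how much data it must read.

Foulds et al. interpreted SCVB0 as online EM [2] for MAP estimation. Their main theorem asserts convergence to a stationary point whenever both step-size sequences tend to zero and have divergent sums. It gives no rate. As we show below, it also needs a further hypothesis if it is to hold almost surely.

Rates for online EM came later. Karimi et al. [10] obtained $O(\log T/\sqrt T)$, and Dieuleveut et al. [4] developed a general complexity theory. Variance-reduced variants have been analysed as well, including for topic models [3, 6, 7, 11]. The global bounds in this literature involve Lipschitz constants of the EM map and of the gradient of the objective. For LDA with $C$ tokens and topic hyper-parameter $\eta$, the responsibilities have derivatives of order $C/\eta$ in the normalized counts. This ratio exceeds $10^{10}$ in the large-scale experiments of [8]. Kunstner et al. [12] removed such constants for batch EM, but their rate does not cover stochastic updates.

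This paper removes them for SCVB0, with its separate document and topic schedules and with no projection or added smoothing. The exponent $T^{-1/2}$ is familiar. What is new is that its coefficient is determined by the number of parameters, uniformly in the corpus and the priors, and that this dependence is optimal for the algorithm. The proof uses a Lyapunov function built from averaged responsibilities. The same construction handles document-at-a-time processing, where it gives a guarantee for the topics before most documents have been read.

## 2 Background

The corpus has $C$ tokens, a vocabulary of $W\ge2$ words, and $D$ documents of lengths $C_j\ge1$. Let $q_{jw}$ be the fraction of all tokens that are word $w$ in document $j$, and let $q_j=C_j/C$. In LDA, document $j$ produces word $w$ with probability $\sum_k\theta_{jk}\phi_{wk}$, where $\theta_j$ is a distribution over $K\ge2$ topics and each topic $\phi_k$ is a distribution over words. We fix $\alpha,\eta>0$ and put
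$$P=K(D+W).$$

Operations on arrays are entrywise, and $a\cdot b$ is the inner product. The letter $c$ denotes positive absolute constants, and $\mathbb E_t$ is expectation given the history before iteration $t$. We write
$$\mathrm{KL}(a\|b)=a\cdot\log(a/b),\qquad h^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2 .$$
Recall that $h$ is a metric and $h^2\le\|a-b\|_1$. If $a$ and $b$ both have sum $m$, then $\mathrm{KL}\ge h^2\ge\|a-b\|_1^2/(4m)$.

### 2.1 SCVB0

The state consists of nonnegative counts $N^\Theta,N^\Phi$ with $\sum_kN^\Theta_{jk}=C_j$ and $\sum_{wk}N^\Phi_{wk}=C$. Define
$$v_{jk}=\frac{N^\Theta_{jk}+\alpha}{C},\qquad u_{wk}=\frac{N^\Phi_{wk}+\eta}{C},\qquad z_k=\sum_wu_{wk}.$$
The parameters are $\theta_{jk}=v_{jk}/\sum_lv_{jl}$ and $\phi_{wk}=u_{wk}/z_k$. The responsibilities are the probability vectors $\gamma_{jw}$ with $\gamma_{jwk}\propto\theta_{jk}\phi_{wk}$.

Until Section 6 we study the token-level algorithm treated in the convergence analysis of [8]. Iteration $t=0,1,\dots$ draws $(j,w)=(j_t,w_t)$ independently from $q$ and sets
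$$N^\Theta_j:=(1-\rho^\Theta_{jt})N^\Theta_j+\rho^\Theta_{jt}C_j\gamma_{jw},\tag{1}$$
$$N^\Phi_{w'}:=(1-\rho_t)N^\Phi_{w'}+\rho_tC\gamma_{jw}[w'=w]\qquad\text{for all }w'.\tag{2}$$
Step sizes are deterministic. We let the document steps depend on $j$, which includes the common schedule $\rho^\Theta_t$ of [8]. Since document $j$ is drawn with probability $q_j$, its effective rate is $r_{jt}=q_j\rho^\Theta_{jt}$.

### 2.2 MAP Estimation

Up to a constant, the log posterior per token for Dirichlet parameters $\alpha+1$ and $\eta+1$ is
$$F(\Theta,\Phi)=\sum_{jw}q_{jw}\log\sum_k\theta_{jk}\phi_{wk}+\frac\alpha C\sum_{jk}\log(K\theta_{jk})+\frac\eta C\sum_{wk}\log(W\phi_{wk}).$$
Both prior terms are nonpositive, so $F^*=\max F\le0$. At any state each prior term is also at least $-1$. Indeed, $\log(K\theta_{jk})\ge-C_j/(K\alpha)$ and $\log(W\phi_{wk})\ge-\sum_{w'}N^\Phi_{w'k}/(W\eta)$.

For any array $g$ of probability vectors $g_{jw}$, define
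$$v(g)_{jk}=\frac\alpha C+\sum_wq_{jw}g_{jwk},\quad u(g)_{wk}=\frac\eta C+\sum_jq_{jw}g_{jwk},\quad z(g)_k=\sum_wu(g)_{wk}.$$
One batch EM iteration replaces $(v,u,z)$ by $(\bar v,\bar u,\bar z)=(v(\gamma),u(\gamma),z(\gamma))$. We measure progress by the *residuals*
$$R^\Phi=h^2(\bar u,u),\qquad R^\Theta_j=h^2(\bar v_j,v_j),\qquad R=R^\Phi+\sum_jR^\Theta_j .$$
We have $\partial F/\partial\theta_{jk}=\bar v_{jk}/\theta_{jk}$ and $\partial F/\partial\phi_{wk}=\bar u_{wk}/\phi_{wk}$. Hence the stationary points of $F$ are exactly the parameters of the states with $R=0$. The residual also controls the $\ell_1$ norm of the EM update direction, and therefore its Euclidean norm, which is the criterion in [4, 7].

## 3 A Variational Perspective: Averaged Responsibilities

The objective $F$ is an awkward Lyapunov function for bounds that are uniform in $\eta/C$. A topic with very small $z_k$ can be overwritten by a single token, and $F$ can then fall sharply. We start instead from the EM lower bound of Neal and Hinton [15],
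$$\begin{aligned}\mathcal L(g,\Theta,\Phi)&=F(\Theta,\Phi)-\sum_{jw}q_{jw}\mathrm{KL}(g_{jw}\|\gamma_{jw})\\&=-\sum_{jw}q_{jw}\,g_{jw}\cdot\log g_{jw}+v(g)\cdot\log\theta+u(g)\cdot\log\phi+\text{const}.\end{aligned}\tag{3}$$
We evaluate it at a running average of the responsibilities of the whole corpus,
$$g_0=\gamma_0,\qquad g_{t+1}=\frac{g_t+\rho_t\gamma_t}{1+\rho_t}.$$
This average exists only in the analysis. Our Lyapunov function is
$$V_t=\mathcal L(g_t,\Theta_t,\Phi_t)-3\,\mathrm{KL}(z(g_t)\|z_t)\le F^*.$$
For fixed $g$, its dependence on the state is
$$v(g)\cdot\log v+u(g)\cdot\log u+2\,z(g)\cdot\log z+\text{const}.\tag{4}$$
The penalty has changed the coefficient of $z(g)\cdot\log z$ from $-1$ to $+2$. Every count now appears with a positive weight, so a sudden increase in a small count can only help. Decreases are mild, since no count shrinks by a fraction larger than its step size.

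The initial state enters through
$$\Delta=F^*-F(\Theta_0,\Phi_0)+3\,\mathrm{KL}(\bar z_0\|z_0),\qquad\Lambda=\sum_k\log\frac{1+W\eta/C}{z_{k,0}} .$$
Note that $\Delta=F^*-V_0$. We call the start *$B$-regular* if $\Delta\le B$ and $\Lambda\le BP$.

Call the start *flat* if every $N^\Phi_{wk}\ge C/(2KW)$. Drawing the entries from $[1,2]$ and rescaling gives such a start. It satisfies $\phi_{wk}\ge1/(2KW)$, so $F\ge-\log(2KW)-2$. It also satisfies $\Lambda\le K\log 2K$ and, by the log-sum inequality, $\mathrm{KL}(\bar z_0\|z_0)\le\log2K$. A flat start is therefore $5\log(2KW)$-regular for every corpus and all $\alpha,\eta$.

## 4 Convergence Analysis

Our main result assumes that no document is refreshed faster than the topics, that is, $r_{jt}\le\rho_t$. This allows the document step to exceed the topic step by a factor $C/C_j$. Let $\hat\rho_t=\sup_{i\ge t}\rho_i$, which equals $\rho_t$ for a nonincreasing schedule.

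**Theorem 4.1.** *Suppose that $\rho_t,\rho^\Theta_{jt}\in[0,\frac12]$ and $r_{jt}\le\rho_t$ for all $j,t$. Put*
$$Q_t=\rho_tR^\Phi_t+\sum_jr_{jt}R^\Theta_{jt},\qquad U_T=4\Delta+12\hat\rho_0\Lambda+\sum_{t<T}\Big(36KW\rho_t\hat\rho_t+16K\sum_jr_{jt}^2\Big).$$
*Then the following hold for every corpus, all $\alpha,\eta>0$ and every initial state.*

*(i) For every $T$, $\ \mathbb E\sum_{t<T}Q_t\le U_T$.*

*(ii) With probability at least $1-\delta$, simultaneously for all $T$,*
$$\sum_{t<T}Q_t\le2U_T+4(M_1+6M_2)\log(2/\delta),$$
*where $M_1=4+K(D\alpha+3W\eta)/C$ and $M_2=\hat\rho_0\log(1+C/(W\eta))$.*

*Proof.* Define
$$A_t=\rho_t\,\gamma_{j_tw_t}\cdot\log(1+\rho_t/z_t),\qquad \nu_t=(2KW+2K+12)\rho_t^2+(2K+4)\sum_jr_{jt}^2,$$
and let $\zeta_t=Q_t/4-\nu_t-3\mathbb E_tA_t$. Appendix A proves the drift inequalities
$$\mathbb E_t(V_{t+1}-V_t)\ge\zeta_t,\qquad\mathbb E_te^{-(V_{t+1}-V_t)/M_1}\le e^{-\zeta_t/M_1},\tag{5}$$
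and the pathwise bound
$$\sum_{t<T}A_t\le\hat\rho_0\Lambda+2K\sum_{t<T}\rho_t\hat\rho_t.\tag{6}$$
Sum the first inequality of (5), and use $V_T-V_0\le\Delta$ and (6). This gives
$$\tfrac14\,\mathbb E\sum_{t<T}Q_t\le\Delta+3\hat\rho_0\Lambda+\sum_{t<T}(\nu_t+6K\rho_t\hat\rho_t).$$
Since $2KW+8K+12\le9KW$ and $2K+4\le4K$, the right side is at most $U_T/4$. This proves (i).

By (5), $\exp\big((\sum_{t<T}\zeta_t-V_T+V_0)/M_1\big)$ is a nonnegative supermartingale. Its maximal inequality shows that, with probability at least $1-\delta/2$,
$$\sum_{t<T}\zeta_t\le\Delta+M_1\log(2/\delta)\quad\text{for all }T.$$
Next, $0\le A_t\le M_2$, so $\mathbb E_te^{-A_t/M_2}\le e^{-\mathbb E_tA_t/(2M_2)}$. The same argument shows that, with probability at least $1-\delta/2$,
$$\sum_{t<T}\mathbb E_tA_t\le2\sum_{t<T}A_t+2M_2\log(2/\delta)\quad\text{for all }T.$$
Combining these two bounds with (6) proves (ii). ∎

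### 4.1 The Number of Tokens Required

**Corollary 4.2.** *Let the start be $B$-regular and let $T\ge BP$. Use the constant steps $\rho=\sqrt{B/(PT)}$ and $\rho^\Theta_j=\min(\frac12,\rho/q_j)$. Then*
$$\frac1T\sum_{t<T}\mathbb ER_t\le52\sqrt{\frac{BK(D+W)}{T}}.$$

*Proof.* Since $\rho\le1/P$, we have $U_T\le16B+(36KW+16KD)\rho^2T$. Documents with $q_j\ge2\rho$ have $r_j=\rho$. Every other document has $R^\Theta_j\le\|\bar v_j-v_j\|_1\le2q_j<4\rho$. The average is therefore at most $U_T/(\rho T)+4D\rho\le16B/(\rho T)+36P\rho$. ∎

From a flat start, a uniformly chosen iterate thus has expected residual at most $\varepsilon$ after
$$O\big(K(D+W)\log(KW)/\varepsilon^2\big)$$
tokens, whatever the values of $C$, $\alpha$ and $\eta$. If a common document step is preferred, $\rho^\Theta=\rho/\max_jq_j$ gives the bound of the corollary multiplied by $\max_jC_j/\min_jC_j$.

### 4.2 Asymptotic Convergence

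The theorem of [8] assumes that $\rho_t$ and $\rho^\Theta_t$ lie in $(0,1]$, tend to zero and have divergent sums. Suppose also that $\rho^\Theta_t/\rho_t$ is eventually bounded away from zero and at most $1/\max_jq_j$. Applying Theorem 4.1(ii) from a sufficiently late time and letting $\delta\to0$ gives, almost surely,
$$\frac{\sum_{t<T}\rho_tR_t}{\sum_{t<T}\rho_t}=O\left(\frac{1+\sum_{t<T}\rho_t\hat\rho_t}{\sum_{t<T}\rho_t}\right)\longrightarrow0 .$$

The averaging cannot be dropped under these hypotheses. Take $W=2$, one document containing each word once, uniform initial counts, and $\rho_t=\rho^\Theta_t=1/\log(t+8)$. The topics remain identical. The parameters approach the stationary set only if $x_t=\sum_kN^\Phi_{1k}/C$ tends to $\frac12$.

For large $i$, the interval $[2^i,2^{i+1})$ contains at least $2^i/i$ disjoint blocks of $\lceil i/2\rceil$ draws. Each block consists entirely of word 1 with probability at least $2^{-i/2-1}$. By Borel–Cantelli, almost surely such a block occurs for every large $i$. Across it, $1-x_t$ is multiplied by a factor tending to $e^{-1/(2\log2)}<1$. So $x_t$ almost surely fails to converge to $\frac12$.

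The usual square-summability condition restores convergence to the stationary set, with no relation between the two schedules. For completeness we prove this in Appendix C.

## 5 A Matching Lower Bound

Let $\rho_t,\sigma_t\in[0,\frac12]$ be arbitrary sequences, which may depend on $K,D,W$ and $T$. Give document $j$ the step $\min(\frac12,\sigma_t/(Dq_j))$. On $D$ documents of equal length this is just the common schedule $\sigma_t$. Corollary 4.2 is the case $\sigma_t=D\rho$, and its proof applies unchanged when $K,D,W$ are only upper bounds on the size of the problem.

**Theorem 5.1.** *Let $2\le K\le\min(D,W)$ and $T\ge P$. Fix any such sequences and any probability distribution $\pi$ on $\{0,\dots,T\}$. There is a problem with at most $K$ topics, $D$ documents and $W$ words, with $\alpha,\eta>0$ and a $6$-regular start, for which*
$$\sum_t\pi_t\,\mathbb ER_t\ge c\sqrt{K(D+W)/T}.$$

*Proof.* We first allow zero hyper-parameters. If $W\ge D$, put $d=KW$ and $\tau_t=\rho_t$. Otherwise put $d=KD$ and $\tau_t=\sigma_t/D$. Then $d\ge P/2$. Let $m=\lceil\sqrt{dT}\rceil$, so that $d\le m\le T$.

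Call $t$ *fast* if the $\tau_i$ with $\max(0,t-m)\le i<t$ sum to at least $\frac18$, and *slow* otherwise. One of the two classes has $\pi$-mass at least $\frac12$.

*Slow times.* Take two topics, two words, a single token of word 1, $\alpha=0$ and $\eta=1$. The algorithm is deterministic, with state $(a,b)=(N^\Theta_{11},N^\Phi_{11})\in[0,1]^2$. Both coordinates move towards
$$\frac{a\phi_{11}}{a\phi_{11}+(1-a)\phi_{12}},\qquad\text{where }\ \phi_{11}=\frac{1+b}{2+b},\quad\phi_{12}=\frac{2-b}{3-b},$$
with steps $\sigma_t/D$ and $\rho_t$ respectively. The residual is continuous and vanishes only when $a=b\in\{0,\frac12,1\}$. It is therefore at least an absolute constant $c_0>0$ whenever either coordinate lies in $[\frac58,\frac78]$.

Split $\{0,\dots,T\}$ into at most $2T/m$ intervals of at most $m$ integers. If the slow times have mass at least $\frac12$, those in some interval have mass at least $m/(4T)$. Let $t^*$ be the last of them.

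Start from $a=b=y$. The starts $y=\frac12$ and $y=1$ are fixed points. By continuity, some $y$ makes the coordinate with steps $\tau_t$ equal to $\frac34$ at time $t^*$. Since $t^*$ is slow, that coordinate lies in $[\frac58,\frac78]$ during the preceding $m$ iterations. Hence $\sum_t\pi_tR_t\ge c_0m/(4T)\ge c\sqrt{P/T}$.

*Fast times.* We use a fact about weighted histograms. Let $I_1,\dots,I_{m'}$ be independent and uniform on $d'$ cells, with $2\le d'\le m'$. Let $X=Z+\sum_ia_ie_{I_i}$, where $e_I$ is a basis vector, the fixed weights $a_i\ge0$ sum to $a$, and $Z$ is independent of the $I_i$. Then
$$\mathbb E\|X-\mathbb EX\|_1\ge a\sqrt{d'/(10m')}.\tag{7}$$
To see this, use Jensen's inequality to remove $Z$, and again to average the weights over all permutations. The left side is then at least $(ad'/m')\,\mathbb E|\xi|$, where $\xi$ is a centred binomial with variance $\omega\ge m'/(2d')\ge\frac12$. Since $\mathbb E\xi^4\le3\omega^2+\omega\le5\omega^2$, Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{\omega/5}$, and (7) follows.

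If $W\ge D$, take $K$ documents, each containing every word once, and $\alpha=\eta=0$. Start with $\theta_j=e_j$ and $u$ uniform. Then $\gamma_{jw}=e_j$ forever. So $\bar u$ is uniform and $u_t$ is a weighted histogram on $d$ cells with mean $\bar u$. At a fast time the last $m$ draws have total weight at least $1-e^{-1/8}\ge\frac19$. Applying (7), with zero weights added if $t<m$, gives $\mathbb ER_t\ge cd/m$.

If $W<D$, take $D$ documents, each containing the same $K$ words once, and $\alpha=\eta=0$. Start with every $\theta_j$ uniform and $u_{wk}=[w=k]/K$. Then $\gamma_{jw}=e_w$ forever. Given the times at which $j$ is drawn, $\theta_j$ is a weighted histogram on $K$ cells with uniform mean.

At a fast time, let $n_j$ be the number of visits to $j$ in the last $m$ iterations, and let $a$ be their total weight. Then $\mathbb Ea=1-\prod_i(1-\tau_i)\ge\frac19$ and $\mathbb En_j\le m/D$. For $m'=\lceil18m/D\rceil\ge K$, Markov's inequality gives $\mathbb E(a\,[n_j\le m'])\ge\frac1{18}$. Applying (7) conditionally and summing over documents with weights $q_j$ gives $\mathbb ER_t\ge cK/m'\ge cd/m$.

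In both cases $d/m\ge c\sqrt{P/T}$, as required.

*Positive priors and regularity.* There are finitely many sample paths up to time $T$, and all denominators are positive along them. So the bounds survive, with a smaller $c$, when the zero hyper-parameters are made small and positive.

In the one-token problem, $F\ge-\log2-2$ and $\mathrm{KL}(\bar z\|z)\le\sum_k(\bar z_k-z_k)^2/z_k\le1$, so $\Delta\le6$. The other two starts fit the word frequencies exactly and have $\bar z=z$, so $\Delta\to0$ as $\alpha,\eta\to0$. In all three, $\Lambda\le K'\log K'$, where $K'$ is the number of topics used. ∎

Taking $t^*=T$ in the one-token problem gives $R_T\ge c$ for every schedule. Thus no bound for the last iterate can tend to zero uniformly over regular starts.

## 6 Processing One Document at a Time

The term $KD$ is the cost of maintaining statistics for every document. It can be avoided when only the topics are wanted. The following version has the document loop, burn-in and minibatches of Algorithm 2 in [8]. It samples with replacement and restarts each document when it is drawn.

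At each iteration:

1. Draw a minibatch of any fixed size, choosing documents independently with probabilities $q_j$.
2. For each chosen document, set $N^\Theta_j$ to be uniform. Draw $n$ of its tokens independently and uniformly, applying (1) with a constant step $s$ after each. A fixed number of initial tokens, at most $n/2$, serve as burn-in.
3. Let $Y$ be the average, over the remaining tokens, of the $W\times K$ matrix with $\gamma_{jw}$ in row $w$ and zeros elsewhere. Set $N^\Phi:=(1-\rho)N^\Phi+\rho CY$.

Only $N^\Phi$ persists. We ask whether it can be completed to an approximate fixed point whose document parameters are nearly optimal. With $G(\Phi)=\max_\Theta F(\Theta,\Phi)$, define
$$R^\sharp(N^\Phi)=\min_{N^\Theta}\big\{R(N^\Theta,N^\Phi)+G(\Phi)-F(\Theta,\Phi)\big\}.$$

**Theorem 6.1.** *Let the start be flat, and suppose that $\varepsilon=(KW\log(2KW)/T)^{1/3}\le1$. Take $\rho=\varepsilon^2/(KW)$ and $s=\frac12\sqrt{\log K/(nK)}$. Then*
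$$\frac1T\sum_{t<T}\mathbb ER^\sharp(N^\Phi_t)\le c\Big(\frac{KW\log(2KW)}T\Big)^{1/3}+60\Big(1+\frac{K\alpha}{C/D}\Big)\sqrt{\frac{K\log K}n}.$$

The proof is in Appendix B. Apart from its vocabulary size, the corpus enters only through the average document length $C/D\ge1$. The number of tokens needed for a given accuracy is therefore bounded independently of $C$ and $D$. We do not claim that the exponent $1/3$ is optimal.

## 7 Discussion / Related Work

The closest earlier rates are those for online EM in [4, 10] and the analysis in [11], which treats a regularized pLSA model. They view the update as a scaled gradient step and require smoothness in a fixed norm. Variance reduction gives complexities of order $C^{2/3}/\varepsilon$ [11] and $C+\sqrt C/\varepsilon$ [7] for squared Euclidean criteria. For a fixed corpus these have a better dependence on $\varepsilon$ than SCVB0. However, they concern different algorithms, need full passes, and retain the smoothness constants.

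Kunstner et al. [12] proved that batch EM reduces a KL residual at rate $1/T$, with no constant other than the initial optimality gap. They also identified online EM with stochastic mirror descent. Le Priol et al. [13] describe the difficulty of obtaining rates for that method even without latent variables. Theorem 4.1 is a stochastic counterpart of the batch result for LDA, with Hellinger distance in place of KL divergence.

Several of our tools have precedents. Treating responsibilities as free variables is due to Neal and Hinton [15], and running averages of surrogate functions underlie Mairal's stochastic majorization-minimization [14]. With the topics fixed, update (1) is an instance of the Soft-Bayes algorithm of Orseau et al. [16]. We use their regret bound in Appendix B, and Lemma A.3 resembles their telescoping argument. The penalty on topic masses in $V_t$, which lets the topics move too, is to our knowledge new.

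Drori and Shamir [5] proved lower bounds of order $T^{-1/2}$ for the squared gradient norm of SGD on general smooth functions. Theorem 5.1 uses LDA problems and identifies the dependence on their size. It is a statement about SCVB0, and does not cover other algorithms or data-dependent stopping.

Finally, a small residual says that batch EM would barely move the statistics. It does not certify a local maximum, and near the boundary of the simplex it need not imply a small Euclidean gradient.

## 8 Conclusions

From a regular start, the worst-case residual of token-level SCVB0 after $T$ tokens is of order $\sqrt{K(D+W)/T}$, uniformly in the number of tokens and the Dirichlet hyper-parameters. Processing one document at a time gives a guarantee for the topics that does not deteriorate as documents are added. It remains open to find the optimal rate for that version, and to obtain uniform bounds for deterministic sweeps with clumping.

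## References

1. D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. *JMLR*, 3:993–1022, 2003.
2. O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *JRSS B*, 71(3):593–613, 2009.
3. J. Chen, J. Zhu, Y. W. Teh and T. Zhang. Stochastic expectation maximization with variance reduction. *NeurIPS*, 2018.
4. A. Dieuleveut, G. Fort, E. Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.
5. Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
6. G. Fort, P. Gach and E. Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.
7. G. Fort, E. Moulines and H.-T. Wai. A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*, 2020. arXiv:2012.01929.
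8. J. Foulds, L. Boyles, C. DuBois, P. Smyth and M. Welling. Stochastic collapsed variational Bayesian inference for latent Dirichlet allocation. arXiv:1305.2452.
9. M. Hoffman, D. Blei, C. Wang and J. Paisley. Stochastic variational inference. arXiv:1206.7051.
10. B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019. arXiv:1902.00629.
11. B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019. arXiv:1910.12521.
12. F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021. arXiv:2011.01170.
13. R. Le Priol, F. Kunstner, D. Scieur and S. Lacoste-Julien. Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. arXiv:2111.06826.
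14. J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NIPS*, 2013.
15. R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368, 1998.
16. L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017. arXiv:1901.02230.

## Appendix A. Drift of the Lyapunov Function

Let $x,\bar x,\tilde x\in\mathbb R^d$ be positive vectors with equal sums. Given a shift $\kappa\ge0$, put $x^\circ=x+\kappa$, $\ell=\log(\tilde x/x^\circ)$ and $\psi(y)=e^y-1-y\ge0$. Define
$$S=\sum_i\Big(\frac{\tilde x_i\bar x_i}{x^\circ_i}-\tilde x_i\Big),\qquad\Gamma=(\bar x-\tilde x)\cdot\ell,\qquad\Psi=\bar x\cdot\psi(\ell)+\tilde x\cdot\psi(-\ell).$$
Expanding $\Psi$ gives
$$S=\Psi+\Gamma-d\kappa.\tag{8}$$

**Lemma A.1.** *Let $b>0$ and $s\in[0,\frac12]$. Let $y$, $\tilde y$ and the random vector $Y$ be nonnegative, each with sum $m$. Put*
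$$x=b+y,\qquad\tilde x=b+\tilde y,\qquad\bar x=b+\mathbb EY,\qquad x'=b+(1-s)y+sY.$$
*Then, with shift $\kappa=sm$,*
$$\mathbb E\,\tilde x\cdot\log(x'/x)\ge\mathbb E\,\tilde x\cdot(1-x/x')\ge sS-4s^2m.$$

*Proof.* The first inequality is $\log a\ge1-1/a$. Since $(1-s)x\le x'\le x^\circ$ and $1/(1-s)\le1+2s$,
$$1-\frac x{x'}=\frac{s(Y-y)}{x'}\ge\frac{sY}{x^\circ}-(s+2s^2)\frac yx .$$
Also $-y/x\ge b/x^\circ-1$. Therefore $\mathbb E(1-x/x')\ge s(\bar x/x^\circ-1)-2s^2y/x$. Multiply by $\tilde x$, use $\tilde xy/x\le\tilde y+y$, and sum. ∎

**Lemma A.2.** *The following inequalities hold.*

*(a) $S\ge\frac14h^2(\bar x,x)-\frac32h^2(\tilde x,\bar x)-2d\kappa$.*

*(b) $2S-3\Gamma\ge-h^2(\tilde x,\bar x)-2d\kappa$.*

*(c) $\Psi\ge h^2(\tilde x,x^\circ)$, and $|\Gamma|\le\mu\Psi+2\|\bar x-\tilde x\|_1/(\mu-1)$ for every $\mu>1$.*

*Proof.* (a) Let $p=\sqrt{\tilde x\bar x}$. Then
$$S=\sum_i\frac{(p_i-x^\circ_i)^2}{x^\circ_i}-h^2(\tilde x,\bar x)-d\kappa\ge h^2(p,x^\circ)-h^2(\tilde x,\bar x)-d\kappa.$$
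Each $p_i$ lies between $\tilde x_i$ and $\bar x_i$, so $h(\bar x,p)\le h(\tilde x,\bar x)$. Also $h^2(x^\circ,x)\le d\kappa$. The triangle and Cauchy–Schwarz inequalities give
$$h^2(\bar x,x)\le4\big(\tfrac12h^2(\tilde x,\bar x)+h^2(p,x^\circ)+d\kappa\big).$$
Combining the two displays proves (a).

(b) By (8), the left side equals $2\Psi-\Gamma-2d\kappa$. A coordinate with $(\bar x_i-\tilde x_i)\ell_i\le0$ contributes a nonnegative amount to $2\Psi-\Gamma$. At any other coordinate, $m_i=\max(\bar x_i,\tilde x_i)$ multiplies $\psi(|\ell_i|)\ge\ell_i^2/2$ in $\Psi$. The contribution is then at least
$$m_i\ell_i^2-|\bar x_i-\tilde x_i||\ell_i|\ge-\frac{(\bar x_i-\tilde x_i)^2}{4m_i}\ge-(\sqrt{\bar x_i}-\sqrt{\tilde x_i})^2 .$$

(c) The first claim follows from $\psi(-\ell)-(1-e^{-\ell/2})^2=2\psi(-\ell/2)\ge0$. For the second, coordinate $i$ contributes at least $|\bar x_i-\tilde x_i|\,\psi(-|\ell_i|)$ to $\Psi$. For $y\ge0$ we have $\psi(-y)\ge y^2/(2+y)$, so $y\le\mu\psi(-y)$ once $y\ge2/(\mu-1)$. Thus $y\le\mu\psi(-y)+2/(\mu-1)$ for all $y\ge0$. Apply this with $y=|\ell_i|$. ∎

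**Lemma A.3.** *Suppose that $x_t\in(0,x_{\max}]^d$, $Y_t\in[0,1]^d$, $\rho_t\in[0,\frac12]$ and $x_{t+1}\ge(1-\rho_t)x_t+\rho_tY_t$. Then*
$$\sum_{t<T}\rho_tY_t\cdot\log(1+\rho_t/x_t)\le\hat\rho_0\sum_i\log\frac{x_{\max}}{x_{i,0}}+2d\sum_{t<T}\rho_t\hat\rho_t .$$

*Proof.* We have $x_{t+1}\ge(1-\rho_t)(x_t+\rho_tY_t)$. By concavity of the logarithm, entrywise,
$$0\le Y_t\log(1+\rho_t/x_t)\le\log(1+\rho_tY_t/x_t)\le\log(x_{t+1}/x_t)+2\rho_t.$$
Multiply by $\hat\rho_t\ge\rho_t$ and sum by parts, using that $\hat\rho_t$ is nonincreasing and $\log(x_{\max}/x_t)\ge0$. ∎

Taking $x_t=z_t$, $Y_t=\gamma_{j_tw_t}$ and $x_{\max}=1+W\eta/C$ proves (6).

*Proof of (5).* We drop the index $t$ and use primes for time $t+1$. Put
$$(\tilde v,\tilde u,\tilde z)=(v(g'),u(g'),z(g')),\qquad H=\sum_{jw}q_{jw}h^2(g'_{jw},\gamma_{jw}).$$
These quantities are determined before the token is drawn. Merging coordinates cannot increase $h^2$, and the pseudo-counts are common to both arguments. Hence
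$$h^2(\tilde u,\bar u)\le H,\qquad\sum_jh^2(\tilde v_j,\bar v_j)\le H,\qquad h^2(\tilde z,\bar z)\le H.\tag{9}$$

First move $g$ to $g'$ with the state fixed. If $(1+\rho)a'=a+\rho\bar a$ for positive vectors with equal sums, then convexity of $\mathrm{KL}(\cdot\|x)$ gives
$$\mathrm{KL}(a\|x)-\mathrm{KL}(a'\|x)\ge\rho(a'-\bar a)\cdot\log(a'/x).\tag{10}$$
Apply this to each $g_{jw}$ and to $z(g)$, and use $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. The resulting change $I$ in $V$ satisfies
$$I\ge4\rho H-3\rho(\bar z-\tilde z)\cdot\log(\tilde z/z)\ge4\rho H-3\rho\Gamma_z-3\mathbb E_tA_t.$$
Here subscripts indicate the array to which the definitions above are applied, and $\Gamma_z$ has shift $\rho$. The last step uses $\bar z-\tilde z\le\bar z-W\eta/C=\mathbb E_t\gamma_{j_tw_t}$.

Now move the state. By (4), the change in $V$ is $\sum_ia_i\log(x'_i/x_i)$, where $x=(v,u,z)$ and $a=(\tilde v,\tilde u,2\tilde z)$. These weights sum to $M_1$. Let $Z=\sum_ia_i(1-x_i/x'_i)$.

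Apply Lemma A.1 to $u$ and to $z$, with $m=1$ and $s=\rho$. Apply it also to $v_j$, conditionally on drawing document $j$, with $m=q_j$ and $s=\rho^\Theta_j$, so that the shift is $r_j$. This gives
$$\mathbb E_tZ\ge\rho S_u+\sum_jr_jS_{v_j}+2\rho S_z-12\rho^2-4\sum_jr_j^2 .$$
By Lemma A.2(a,b), (9) and $r_j\le\rho$,
$$\begin{aligned}\rho S_u&\ge\tfrac14\rho R^\Phi-\tfrac32\rho H-2KW\rho^2,\\ \sum_jr_jS_{v_j}&\ge\tfrac14\sum_jr_jR^\Theta_j-\tfrac32\rho H-2K\sum_jr_j^2,\\ \rho(2S_z-3\Gamma_z)&\ge-\rho H-2K\rho^2 .\end{aligned}$$
The multiples of $H$ cancel against $4\rho H$, leaving $I+\mathbb E_tZ\ge\zeta_t$. Since $V'-V\ge I+Z$, the first inequality of (5) follows.

For the second, the weighted AM–GM inequality gives
$$e^{-(V'-V)/M_1}=e^{-I/M_1}\prod_i(x_i/x'_i)^{a_i/M_1}\le e^{-I/M_1}(1-Z/M_1).$$
Take $\mathbb E_t$ and use $1-y\le e^{-y}$. ∎

## Appendix B. Analysis of the Document-Level Algorithm

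We prove Theorem 6.1. Write $B=\log(2KW)$ and $\omega=6(1+KD\alpha/C)\sqrt{K\log K/n}$.

*The document loop.* We use the following form of [16, Theorem 3], in which all $K$ experts are counted. Let $\theta^{(1)}$ be uniform and $\theta^{(i+1)}=\theta^{(i)}(1-s+sX_i)$, where $X_i\ge0$ and $\theta^{(i)}\cdot X_i=1$. Then every probability vector $\theta^*$ satisfies
$$\sum_{i\le n}\log(\theta^*\cdot X_i)\le\frac{\log K}s+\frac{nKs}{1-s}.$$
For our choice of $s\le\frac12$, the right side is at most $3\sqrt{nK\log K}$.

Update (1) has this form with $X_i=\nabla f_{w_i}(\theta^{(i)})$, where
$$f_w(\theta)=\frac{C_j\log\sum_k\theta_k\phi_{wk}+\alpha\sum_k\log\theta_k}{C_j+K\alpha}.$$
Jensen's inequality gives $f_{w_i}(\theta^*)-f_{w_i}(\theta^{(i)})\le\log(\theta^*\cdot X_i)$. Take $\theta^*$ to maximize the mean of $f_w$ over the tokens of document $j$. Each difference then has nonnegative expectation, so discarding the burn-in at most doubles the bound on the average.

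For every $j$, consider a run of the document loop with topics $\Phi_t$. Let $\theta_j$ be its state just before a uniformly chosen retained token. The mean of $f_w$ enters $F$ with weight $q_j+K\alpha/C$, so the resulting random matrix $\Theta$ satisfies $\mathbb E_tF(\Theta,\Phi_t)\ge G(\Phi_t)-\omega$.

In this appendix, set $\gamma_t=\mathbb E_t\gamma(\Theta,\Phi_t)$, $\bar u_t=u(\gamma_t)$ and $\bar z_t=z(\gamma_t)$. Each token is independent of the state before it, so $\bar u_t=\eta/C+\mathbb E_tY$.

Let $J(g,\Phi)=\max_\Theta\mathcal L(g,\Theta,\Phi)$, where the maximum is attained at $v=v(g)$. By (3) and joint convexity of KL divergence, $\mathcal L$ is jointly concave in $(g,\Theta)$. Hence $J$ is concave in $g$, and
$$J(\gamma_t,\Phi_t)\ge\mathbb E_tF(\Theta,\Phi_t)\ge G(\Phi_t)-\omega.\tag{11}$$

*The Lyapunov function.* Let $\lambda_t=(1+\rho)^{-t}$. For $t\ge1$, let $g_t$ be the average of $\gamma_0,\dots,\gamma_{t-1}$ with weights proportional to $(1+\rho)^i$. Put $\tilde u_0=u_0$ and
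$$J_0(\Phi)=\frac{N^\Phi_0}C\cdot\log\phi+\frac\eta C\sum_{wk}\log(W\phi_{wk}),$$
$$J_t=\lambda_tJ_0+(1-\lambda_t)J(g_t,\cdot),\qquad\tilde u_t=\lambda_tu_0+(1-\lambda_t)u(g_t).$$
Let $\tilde z_t$ be the vector of column sums of $\tilde u_t$. Then $J_t(\Phi)=\tilde u_t\cdot\log\phi+\text{const}$ and $(1+\rho)\tilde u_{t+1}=\tilde u_t+\rho\bar u_t$. With $\mu=1+1/\varepsilon$, define
$$V_t=J_t(\Phi_t)-\mu\,\mathrm{KL}(\tilde u_t\|u_t)-(\mu+1)\,\mathrm{KL}(\tilde z_t\|z_t).$$
We have $V_t\le0$ and $V_0\ge-B-1$.

Put $\chi_t=G(\Phi_t)-J(g_{t+1},\Phi_t)\ge0$. Concavity gives $(1+\rho)J_{t+1}\ge J_t+\rho J(\gamma_t,\cdot)$. Choosing $\Theta$ uniform shows that
$$G(\Phi_t)-J_0(\Phi_t)\ge\min_{wk}\log\phi_{wk,t}\ge-B-2\rho t.$$
Together with (11), these yield
$$J_{t+1}(\Phi_t)-J_t(\Phi_t)\ge\rho\big[(1-\lambda_{t+1})\chi_t-\lambda_{t+1}(B+2\rho t)-\omega\big].\tag{12}$$

Now take the tilde variables at time $t+1$ and use shift $\rho$. By (10), updating them in the two penalties changes $V$ by at least
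$$-\mu\rho\Gamma_u-(\mu+1)\rho\Gamma_z-(\mu+1)\mathbb E_tA'_t.$$
Here $A'_t=\rho Y\cdot\log(1+\rho/u_t)+\rho Y^Z\cdot\log(1+\rho/z_t)$, and $Y^Z$ is the vector of column sums of $Y$. By Lemma A.1, updating the state then changes $V$ in expectation by at least
$$(\mu+1)(\rho S_u-4\rho^2)+\mu(\rho S_z-4\rho^2).$$
By (8), these two contributions total at least
$$\rho\big[(\mu+1)\Psi_u+\Gamma_u+\mu\Psi_z-\Gamma_z\big]-c\mu KW\rho^2-(\mu+1)\mathbb E_tA'_t.$$
Both $\|\bar u-\tilde u\|_1$ and $\|\bar z-\tilde z\|_1$ are at most 2. So the bracket is at least $\Psi_u-8\varepsilon$, by Lemma A.2(c).

Lemma A.3 gives $\sum_{t<T}A'_t\le2KW(\rho B+2\rho^2T)$. Also $\sum_{t\ge0}\rho\lambda_{t+1}(B+2\rho t)=B+2$. Add (12), sum over $t$, and divide by $\rho T=B/\varepsilon$. Since $\mu\le2/\varepsilon$,
$$\frac1T\sum_{t<T}\mathbb E\big[(1-\lambda_{t+1})\chi_t+\Psi_{u,t}\big]\le\omega+8\varepsilon+\frac{2B+3}{\rho T}+c\mu KW\Big(\rho+\frac BT\Big)\le\omega+c\varepsilon.\tag{13}$$

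*Recovering the residual.* Complete $N^\Phi_t$ by taking $v=v(g_{t+1})$. Let $\tilde\Theta$ and $\tilde\gamma$ be the resulting parameters and responsibilities, and let $H=\sum_{jw}q_{jw}h^2(g_{t+1,jw},\tilde\gamma_{jw})$. By (3),
$$\chi_t\ge G(\Phi_t)-F(\tilde\Theta,\Phi_t)+H.$$
As in (9), the document residuals sum to at most $H$. For the topic residual, apply the triangle inequality along
$$u(\tilde\gamma),\quad u(g_{t+1}),\quad\tilde u_{t+1},\quad u_t+\rho,\quad u_t.$$
The four squared distances are at most $H$, $2\lambda_{t+1}$, $\Psi_{u,t}$ and $KW\rho$. Hence
$$R^\sharp(N^\Phi_t)\le5\chi_t+4\Psi_{u,t}+8\lambda_{t+1}+4KW\rho.$$

A maximizer of $F(\cdot,\Phi_t)$ satisfies $v=\bar v$ and so comes from valid counts. Using it shows that $R^\sharp\le2$ always. Considering the cases $\lambda_{t+1}\le\frac12$ and $\lambda_{t+1}>\frac12$, we may therefore replace $5\chi_t$ by $10(1-\lambda_{t+1})\chi_t$. Finally, average over $t$ and use (13) and $\sum_t\lambda_{t+1}=1/\rho$. The average is at most $10\omega+c\varepsilon$. ∎

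## Appendix C. Square-Summable Schedules

**Proposition C.1.** *Suppose that $\rho^\Theta_t,\rho_t\in(0,1]$ both have divergent sums and summable squares. Then, almost surely, every limit point of $(\Theta_t,\Phi_t)$ under (1)–(2) is a stationary point of $F$.*

*Proof.* In this proof constants may depend on the problem. Write $(y^1,y^2)=(\Theta,\Phi)$ and $(\rho^1_t,\rho^2_t)=(\rho^\Theta_t,\rho_t)$. The parameters stay in a compact convex set with entries bounded away from zero. On this set $F$ is smooth, and the prior terms make it strongly concave in each block. Let $p^i$ be the norm of the gradient in block $i$, projected onto the directions that preserve normalization.

Taylor expansion gives
$$y^i_{t+1}=y^i_t+\rho^i_t(b^i_t+\xi^i_t)+O((\rho^i_t)^2),$$
where the $\xi^i_t$ are bounded martingale differences. The drifts are $b^1_j=q_j(\bar\theta_j-\theta_j)$ and $b^2_k=(\bar z_k/z_k)(\bar\phi_k-\phi_k)$, with bars denoting the batch EM update. The derivatives in Section 2.2 give $\|b^i\|=O(p^i)$ and $\nabla_iF\cdot b^i\ge c(p^i)^2$.

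Thus $F_{t+1}-F_t$ is the sum of a term at least $c\sum_i\rho^i_t(p^i_t)^2$ and a term of an almost surely convergent series. Since $F_t$ is bounded, it converges almost surely and $\sum_t\rho^i_t(p^i_t)^2<\infty$. The series $\sum_t\rho^i_t\xi^i_t$ also converge almost surely. Fix a sample path with these properties.

Fix a block $i$, call the other block $i'$, and let $\beta\in(0,1)$. Let $\mathcal I$ be the shortest interval starting at $t$ on which the steps $\rho^i$ sum to at least $\beta$. As $t\to\infty$, block $i$ varies by $O(\beta)$ on $\mathcal I$, and $\mathcal I$ contains a time at which $p^i=o(1)$.

If the steps $\rho^{i'}$ sum to at most 1 on $\mathcal I$, then block $i'$ varies by $o(1)$, by Cauchy–Schwarz. Otherwise $\mathcal I$ contains a time $a$ with $p^{i'}_a=o(1)$. Strong concavity then gives, for every $a'\in\mathcal I$,
$$c\|y^{i'}_{a'}-y^{i'}_a\|^2\le F_a-F(y^i_a,y^{i'}_{a'})+o(1)=F_a-F_{a'}+O(\beta)+o(1)=O(\beta)+o(1).$$
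In either case the parameters vary by $O(\sqrt\beta)+o(1)$ on $\mathcal I$. Since $p^i$ is Lipschitz, $\limsup_tp^i_t=O(\sqrt\beta)$. Letting $\beta\to0$ completes the proof. ∎
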